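# A Logarithmic Barrier to Stability of Convex Programs with Probabilistic Constraints

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 90C15, 90C31, 14P10.

*Keywords.* probabilistic constraints, logarithmic stability, lower bounds, r-concave measures, semialgebraic data.

**Abstract**

We study convex programs with a probabilistic constraint in which the random vector is not separated from the decision. All programs have a Slater point and a nonempty bounded solution set. For a normal distribution in dimension $s\ge2$, we construct a program with two variables and data of degree two whose unique solution moves by an amount of order $(\log 1/\varepsilon)^{-2^{-s}}$ when the mean is shifted by $\varepsilon$. Hence no estimator of the solution has a worst-case rate better than logarithmic, even if only one component of the mean is unknown. Conversely, under a nondegenerate normal distribution the solution set of every semialgebraic program of this type is upper semicontinuous at a logarithmic rate. Among positive, strictly $\gamma$-concave densities ($\gamma>-1/s$, $s\ge2$), all such programs have upper Hölder rates if and only if the density decays at most polynomially. For these densities and weakly analytic data, the solution set is also lower semicontinuous if the constraint confines the random vector to a bounded set. Without boundedness this fails for two convex quadratic inequalities.

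## 1 Introduction

A probabilistic constraint requires a random vector $\xi$ with law $\mu$ to fall, with probability at least $p\in(0,1)$, into a set $H(x)\subseteq\mathbb R^s$ determined by the decision $x$. We call $H(x)$ the *safe set* and consider

$$(P)\qquad \min\{g(x)\mid x\in X,\ \mu(H(x))\ge p\}.$$

Our basic assumptions are the following:

$$g:\mathbb R^m\to\mathbb R\text{ is convex; } X\text{ and the graph of }H\text{ are closed and convex.}\tag{1}$$

$$\mu\text{ has a density }f:\mathbb R^s\to(0,\infty)\text{ with }f^\gamma\text{ strictly convex for some }\gamma\in(-1/s,0).\tag{2}$$

$$\text{The solution set is nonempty and bounded, and }\mu(H(\hat x))>p\text{ for some }\hat x\in X.\tag{3}$$

Assumption (2) covers the nondegenerate normal and Student distributions and all positive, strictly log-concave densities.

In practice $\mu$ has to be estimated, so one needs to know how the solutions react to a perturbation of the measure. Building on [14], Henrion [7] proved that the solution set is upper semicontinuous under arbitrary perturbations. He obtained lower semicontinuity for the separated model

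$$(P')\qquad H(x)=\{z\mid z\le h(x)\},$$

under weak analyticity and strict convexity assumptions, and pointed out that his argument depends on this structure. For $(P')$ with linear-quadratic data and a strong convexity condition, Henrion and Römisch [8], [9] proved Hölder stability with rate $1/2$. For more restricted programs and perturbations they proved upper Lipschitz stability [9]. Example 4.6 of [7] has no Hölder rate, but it uses a specially designed density that vanishes to infinite order at the edge of its support. For general $H$, the estimates known to us are expressed through a growth function of the program which is left undetermined (see [13]).

We determine how much of this theory survives the passage from $(P')$ to $(P)$. The main obstruction is visible in the program

$$\min\Big\{\|x\|+x_1-x_2\ \Big|\ \mathbb P\big(\xi_1^2\le \xi_2+x_1,\ (\xi_1+x_2-1)^2\le \xi_2+x_1+1\big)\ge p\Big\},$$

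where $\xi\sim\mathcal N((0,b),I_2)$ and $\mathbb P(\xi_1^2\le\xi_2)=p$. Its solution is unique. Lowering $b$ by $\varepsilon$ moves that solution by $(1+o(1))(64\log 1/\varepsilon)^{-1/4}$. So neither a normal distribution nor a parametric perturbation secures a Hölder rate. Under (1)–(3) we prove the following.

- In dimension $s\ge2$ the exponent $1/4$ can be lowered to $2^{-s}$. The same order, with $\log n$ in place of $\log 1/\varepsilon$, bounds from below the worst-case error of every estimator based on $n$ observations (Theorem 4.2).
- For normal distributions and semialgebraic data, an upper estimate by a negative power of the logarithm always holds (Theorem 3.1, Corollary 3.2). For two decision variables and degree two, the best general exponent is $2^{-\Theta(s)}$.
- For $s\ge2$, all semialgebraic programs are upper Hölder stable at $\mu$ exactly when $f$ decays at most polynomially (Theorem 4.3). Every nondegenerate Student distribution has this property, and no log-concave distribution satisfying (2) has it.
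- For weakly analytic data, lower semicontinuity extends from $(P')$ to bounded safe sets and to safe sets given by one inequality (Theorem 3.3). For every $\mu$ in dimension $s\ge2$, it fails for some program with two quadratic inequalities (Example 4.4).

Logarithmic error bounds are familiar for transcendental constraints such as the exponential cone [10]. Here the data are algebraic, and the logarithm comes from the tail of the measure. The upper estimates combine the Borell–Brascamp–Lieb stability theorem of Figalli, van Hintum and Tiba [6] with an argument of Łojasiewicz type. The lower bounds do not use either tool.

## 2 Preliminaries

Norms are Euclidean, $B_R$ is the closed ball of radius $R$ about $0\in\mathbb R^s$, and $e_1,\dots,e_s$ are the unit vectors. The letters $c,C$ denote positive constants that may depend on the unperturbed program and may change from line to line.

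### 2.1 The probability measure

By Borell's theorem [4], assumption (2) makes $\mu$ an $r$-concave measure with $r=\gamma/(1+s\gamma)<0$. That is, for convex sets $A,A'$ of positive measure and $t\in[0,1]$,

$$\mu((1-t)A+tA')^r\le(1-t)\mu(A)^r+t\mu(A')^r.\tag{4}$$

In particular, $x\mapsto\mu(H(x))^r$ is convex, with the value $\infty$ allowed. We write $f_A=f\mathbf 1_A$.

**Lemma 2.1** *There are $C,\beta>0$ such that, for all convex $A\subseteq\mathbb R^s$, $z,v\in\mathbb R^s$ and $\eta>0$:*

1. $f(z)\le C(1+\|z\|)^{-s-\beta}$;
2. $\int|f_A(y+v)-f_A(y)|\,dy\le C\|v\|$;
3. $\mu(A+B_\eta)\le\mu(A)+C\eta$.

**Proof.** The set $\{f^\gamma\le f^\gamma(0)+1\}$ is convex, has interior points and has finite volume, so it is bounded. Convexity and positivity then give $f^\gamma(z)\ge c(1+\|z\|)$. This is 1. with $\beta=-1/\gamma-s$. It follows that $\int_{e^\perp}\sup_tf(y+te)\,dy\le C$ for every unit vector $e$.

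On each line, $f_A$ is unimodal, so its variation is at most twice its supremum. Integration over the lines parallel to $v$ gives 2.

A line parallel to $e_i$ meets $(A+[-\eta,\eta]e_i)\setminus A$ in length at most $2\eta$. Adding the $s$ segments $[-\eta,\eta]e_i$ one at a time gives 3. ∎

We use the following result, [6, Th. 1.16] with weight $1/2$.

**Theorem 2.2** *Let $\gamma\in(-1/s,0)$ and $\delta\ge0$. Let $u_0,u_1$ be probability densities on $\mathbb R^s$, and let $u\ge0$ satisfy $\int u\le1+\delta$ and*

$$u\Big(\frac{z+z'}2\Big)\ge\Big(\frac{u_0(z)^\gamma+u_1(z')^\gamma}2\Big)^{1/\gamma}\quad\text{whenever }u_0(z)u_1(z')>0.$$

*Then $\int|u_0(z)-u_1(z+v)|\,dz\le C_{s,\gamma}\sqrt\delta$ for some $v\in\mathbb R^s$.*

Any positive power of $\delta$ would serve below, so for log-concave densities one could use [5] instead. Strict convexity allows us to remove the translation.

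**Proposition 2.3** *Let $K$ be closed and convex with $\mu(K)=p$. There are $C,\delta_0>0$ such that, for $0\le\delta\le\delta_0$ and all closed convex $K'$,*

$$\mu(K')\ge p-\delta,\quad \mu\big(\tfrac12(K+K')\big)\le p+\delta\quad\Longrightarrow\quad\mu(K\triangle K')\le C\sqrt\delta .$$

*For $\delta=0$ these hypotheses imply $K'=K$.*

**Proof.** Put $p'=\mu(K')$. By (4), $(p')^r\ge2(p+\delta)^r-p^r$, whence $|p'-p|\le C\delta$. Apply Theorem 2.2 to

$$u_0=f_K/p,\qquad u_1=f_{K'}/p',\qquad u=f_{(K+K')/2}/\min\{p,p'\}.$$

We obtain $v$ with

$$\int|f_K(z)-f_{K'}(z+v)|\,dz\le C\sqrt\delta.\tag{5}$$

Fix a ball $A\subseteq K$. The left side of (5) is at least

$$J(v):=\int_A\min\{f(z),|f(z+v)-f(z)|\}\,dz.$$

The function $J$ is continuous and tends to $\mu(A)$ at infinity. It is positive for $v\ne0$, because $t\mapsto f^\gamma(z+tv+v)-f^\gamma(z+tv)$ is strictly increasing.

Suppose that $v_n\to0$ and $v_n/\|v_n\|\to e$. Since $f$ is locally Lipschitz, Fatou's lemma gives $\liminf J(v_n)/\|v_n\|\ge\int_A|\partial_ef|$. This integral is positive, as $f$ is constant on no segment.

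Altogether $J(v)\ge c\min\{\|v\|,1\}$. Thus $\|v\|\le C\sqrt\delta$ in (5), and Lemma 2.1(2) yields $\int|f_K-f_{K'}|\le C\sqrt\delta$. Finally, closed convex sets of positive volume which agree almost everywhere are equal. ∎

We measure the tail of $\mu$ by

$$\rho(\lambda):=\max\{R\ge0\mid f\ge\lambda\text{ on }B_R\}\qquad(0<\lambda<f(0)).$$

Since $f$ is a positive continuous probability density,

$$\rho(\lambda)\to\infty\quad(\lambda\downarrow0),\qquad \rho(\lambda)^{-s}\ge c\lambda.\tag{6}$$

### 2.2 The parametric problem

Let $\Phi(\nu)$, $\Psi(\nu)$ and $\varphi(\nu)$ be the feasible set, solution set and optimal value of $(P)$ with an arbitrary probability measure $\nu$ in place of $\mu$. Put

$$\alpha(\nu)=\sup_{A\in\mathcal B}|\nu(A)-\mu(A)|,\qquad D(\nu)=\sup_{x\in\Psi(\nu)}\operatorname{dist}(x,\Psi(\mu)).$$

As in [7], $\mathcal B$ consists of the sets $H(x)$, $x\in X$, and the cells $z+\mathbb R^s_-$. Semicontinuity refers to this discrepancy. It is bounded by the total variation distance, so Lemma 2.1(2) gives

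$$\alpha(\mu(\cdot+v))\le C\|v\|.\tag{7}$$

The program is *upper Hölder stable* if $D(\nu)=O(\alpha(\nu)^\theta)$ as $\alpha(\nu)\to0$, for some $\theta>0$.

**Theorem 2.4** ([7, Th. 3.1]) *Assume (1)–(3). Then $D(\nu)\to0$ as $\alpha(\nu)\to0$. Moreover, there is $L>0$ such that $\Psi(\nu)\ne\emptyset$ and $|\varphi(\nu)-\varphi(\mu)|\le L\alpha(\nu)$ whenever $\alpha(\nu)$ is small.*

We abbreviate $\varphi=\varphi(\mu)$ and fix a closed ball $U\subseteq\mathbb R^m$ containing $\Psi(\nu)$ for all $\nu$ near $\mu$.

**Proposition 2.5** *Under (1)–(3), at least one of the following holds.*

1. *$D(\nu)=O(\alpha(\nu))$, and $\Psi$ is lower semicontinuous at $\mu$.*
2. *$\mu(H(y))\le p$ for all $y\in X$ with $g(y)\le\varphi$. All solutions have the same safe set $K$, with $\mu(K)=p$, and*
$$\Psi(\mu)=\{x\in X\mid g(x)\le\varphi,\ K\subseteq H(x)\}.\tag{8}$$

**Proof.** Suppose that $\mu(H(x^\circ))>p$ for some $x^\circ\in\Psi(\mu)$. Let $y\in X$ and $z\in H(y)$. The safe set of $(1-t)x^\circ+ty$ contains $(1-t)H(x^\circ)+tz$, whose measure exceeds $p$ for small $t>0$ by Fatou's lemma. Hence $g(y)\ge\varphi$ whenever $y\in X$ and $H(y)\neq\emptyset$. For $\nu$ near $\mu$ the point $x^\circ$ remains feasible, so

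$$\Psi(\nu)=\{x\in\Phi(\nu)\mid g(x)\le\varphi\}.$$

Write $x_t=(1-t)x+tx^\circ$. If $x\in\Psi(\nu)$, then $\mu(H(x))\ge p-\alpha(\nu)$, and (4) gives $x_t\in\Psi(\mu)$ for $t=C\alpha(\nu)$. If $x\in\Psi(\mu)$ and $0<t\le1$, then $\mu(H(x_t))>p$, so $x_t\in\Psi(\nu)$ for $\nu$ near $\mu$. This proves 1.

If there is no such $x^\circ$, the first assertion of 2. holds. For two solutions $x,x'$, both safe sets have measure $p$. Their Minkowski average lies in $H(\frac12(x+x'))$ and so has measure at most $p$. Proposition 2.3 gives $H(x)=H(x')$, and (8) follows. ∎

### 2.3 Semialgebraic data

We call $(P)$ *semialgebraic of degree* $d\ge2$ if $X$, the epigraph of $g$ and the graph of $H$ are finite Boolean combinations of sets defined by real polynomial inequalities of degree at most $d$. We need two standard facts.

**(E)** Eliminating a block of $l$ existential, or of $l$ universal, quantifiers from a formula of degree $d\ge2$ gives an equivalent quantifier-free formula of degree $d^{O(l)}$, with an absolute implied constant [2, Th. 14.16].

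**(G)** A semialgebraic function $\omega\ge0$ with $\omega(\tau)\to0$ as $\tau\downarrow0$ either vanishes for all small $\tau>0$ or satisfies $\omega(\tau)\sim c\tau^q$ with $c,q>0$. This follows from its Puiseux expansion [3].

Suppose that, in the second case of (G), a nonzero polynomial of degree at most $\Delta$ vanishes at $(\tau,\omega(\tau))$ along a sequence $\tau\downarrow0$. Then two of its monomials $\tau^i\omega^j$ have the same order $i+qj$. Consequently $q\ge1/\Delta$.

## 3 Stability for General Safe Sets

The main positive result shows that the tail of the measure controls the rate of upper semicontinuity.

**Theorem 3.1** *Let $(P)$ satisfy (1)–(3) and be semialgebraic of degree $d$. There are $C,\kappa>0$ such that*

$$D(\nu)\le C\,\rho\big(\alpha(\nu)^\kappa\big)^{-\theta},\qquad\theta=d^{-c_0m^2s},$$

*for all $\nu$ with $\alpha(\nu)>0$ small enough. Here $c_0$ is an absolute constant.*

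**Proof.** In case 1. of Proposition 2.5 the assertion follows from (6). Assume case 2., and fix $x^*\in\Psi(\mu)$ and $K=H(x^*)$. Let $\varepsilon=\alpha(\nu)$ be small and $x\in\Psi(\nu)$. Then

$$x\in X\cap U,\qquad g(x)\le\varphi+L\varepsilon,\qquad\mu(H(x))\ge p-\varepsilon.\tag{9}$$

*Step 1: the safe set of $x$ covers most of $K$.* For $\tau>0$, let $\chi(\tau)$ be the infimum of the numbers $\eta>0$ with the following property. For each $y\in X\cap U$ with $g(y)\le\varphi+\tau$, there is $y'\in X$ with

$$g(y')\le\varphi,\qquad H(y)\cap B_{1/\eta}\subseteq H(y')+B_\eta.\tag{10}$$

The property persists when $\eta$ increases, and it holds for large $\eta$ with $y'=x^*$. By (E), $\chi$ is semialgebraic.

We have $\chi(\tau)\to0$ as $\tau\downarrow0$. Otherwise there would be $\eta>0$, a sequence $y_n\to y'\in X$ with $g(y')\le\varphi$, and points $z_n\in H(y_n)\cap B_{1/\eta}$ outside $H(y')+B_\eta$. This contradicts the closedness of the graph.

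By (G), there is $\kappa_0>0$ such that the property holds with $\eta=\tau^{\kappa_0}$ for small $\tau$. Since $\mu(H(y'))\le p$, relation (10) and Lemma 2.1 give

$$\mu(H(y))\le p+C\eta+C\eta^\beta.$$

Take $y=\frac12(x+x^*)$ and $\tau=L\varepsilon$. The set $H(y)$ contains $\frac12(K+H(x))$. By (9) and Proposition 2.3, there is $\kappa\in(0,1)$, independent of $\nu$ and $x$, such that

$$\mu(K\setminus H(x))\le\varepsilon^{3\kappa}\tag{11}$$

for small $\varepsilon$.

*Step 2: from measure to inclusion.* Fix a ball $z_0+B_{r_0}\subseteq K$. For $0<\tau<1$ define

$$K_\tau=\tau z_0+(1-\tau)(K\cap B_{1/\tau}),\qquad S(\tau)=\{y\in X\cap U\mid g(y)\le\varphi+\tau,\ K_\tau\subseteq H(y)\}.$$

We claim that $x\in S(\tau)$ for $\tau=1/\rho(\varepsilon^\kappa)$. By (6), $\tau$ tends to zero with $\varepsilon$, and $\tau^s\ge c\varepsilon^\kappa$. In particular $L\varepsilon\le\tau$ for small $\varepsilon$.

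For small $\tau$, the ball of radius $\tau r_0$ about any point of $K_\tau$ lies in $K\cap B_{1/\tau}$, by convexity. If its centre were outside the convex set $H(x)$, half of the ball would be outside as well. Since $f\ge\varepsilon^\kappa$ on $B_{1/\tau}$, we would get

$$\mu(K\setminus H(x))\ge c\tau^s\varepsilon^\kappa\ge c\varepsilon^{2\kappa}.$$

This contradicts (11), and the claim follows.

*Step 3: an algebraic error bound.* The set $S(\tau)$ is compact and contains $x^*$. Put

$$\omega(\tau)=\max_{y\in S(\tau)}\operatorname{dist}(y,\Psi(\mu)).$$

If $y_n\in S(\tau_n)$, $\tau_n\to0$ and $y_n\to y$, then $g(y)\le\varphi$, and $K\subseteq H(y)$ because the graph is closed. Thus $y\in\Psi(\mu)$ by (8). Hence $\omega(\tau)\to0$.

The conditions $y\in S(\tau)$ and $y'\in\Psi(\mu)$, the latter in the form (8), each involve one block of $s$ universal quantifiers and polynomials of degree at most $2d$. By (E) they have quantifier-free descriptions of degree $d^{O(s)}$. Eliminating two further blocks of size $m$ shows that

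$$\{(\tau,w)\in(0,1)\times\mathbb R\mid\exists y\in S(\tau)\ \forall y'\in\Psi(\mu):\ \|y-y'\|^2\ge w^2\}$$

has a description of degree $\Delta\le d^{c_0m^2s}$. This set is $\{|w|\le\omega(\tau)\}$. At each of its boundary points $(\tau,\omega(\tau))$, one of the finitely many nonzero polynomials in the description vanishes. Section 2.3 gives $\omega(\tau)=O(\tau^{1/\Delta})$, and Step 2 completes the proof. ∎

**Corollary 3.2** *Make the assumptions of Theorem 3.1.*

1. *If $\mu$ is normal, then $D(\nu)=O\big((\log1/\alpha(\nu))^{-\theta/2}\big)$.*
2. *If $f(z)\ge c(1+\|z\|)^{-N}$ for some $c,N>0$ and all $z$, then $(P)$ is upper Hölder stable.*
3. *If some solution has a bounded safe set, or if $H(x)=\{z\mid Az\le h(x)\}$ with a fixed matrix $A$, then $(P)$ is upper Hölder stable.*

**Proof.** For small $\lambda$ we have $\rho(\lambda)\ge c\sqrt{\log1/\lambda}$ in 1. and $\rho(\lambda)\ge c\lambda^{-1/N}$ in 2.

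For 3. we may assume case 2. of Proposition 2.5. There is $R_0$ such that $K\cap B_{R_0}\subseteq H(y)$ implies $K\subseteq H(y)$. This is obvious for bounded $K$. In the polyhedral case, let $B_{R_0}$ contain a maximizer over $K$ of each row of $A$.

Now define $K_\tau$ with $B_{R_0}$ in place of $B_{1/\tau}$. Step 3 is unchanged. The balls in Step 2 stay in a fixed compact set, on which $f\ge c$, so that step works with $\tau=\varepsilon^{\kappa/s}$. ∎

By statement 3., a loss of the Hölder rate cannot occur in $(P')$ under these assumptions. Section 4 shows that it does occur in $(P)$.

We turn to lower semicontinuity. Following [1], a function is *weakly analytic* if constancy on a segment implies constancy on the line through it. Polynomials are examples. A finite convex function that is constant on a line is constant on each parallel line [12, Cor. 8.6.1].

**Theorem 3.3** *Assume (1)–(3), and let*

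$$X=\{x\mid g_i(x)\le0,\ i=1,\dots,l\},\qquad H(x)=\{z\mid h_j(x,z)\le0,\ j=1,\dots,k\},$$

*where $g$, the $g_i$ and the $h_j$ are finite, convex and weakly analytic. If some solution has a bounded safe set, or if $k=1$, then $\Psi$ is upper and lower semicontinuous at $\mu$.*

**Proof.** By Theorem 2.4 only lower semicontinuity is at issue, and we may assume case 2. of Proposition 2.5. Let $x^*$ lie in the relative interior of $\Psi(\mu)$, and let $E$ be the linear space parallel to the affine hull of $\Psi(\mu)$.

A convex function that attains its maximum over $\Psi(\mu)$ at $x^*$ is constant on $\Psi(\mu)$. By weak analyticity, the following functions are therefore invariant under translations of $x$ along $E$:

- the objective $g$;
- every $g_i$ with $g_i(x^*)=0$;
- every $h_j$ for which $h_j(x^*,z)=0$ at some $z\in K$.

For the last item we use that $H(x)=K$ on $\Psi(\mu)$. Call these indices $j$ *active*.

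Let $\alpha(\nu_n)\to0$ and $x_n\in\Psi(\nu_n)$. Let $\bar x_n$ be the projection of $x_n$ onto $\Psi(\mu)$, and put $y_n=x_n+x^*-\bar x_n$. Then $y_n\to x^*$ and $y_n-x_n\in E$. Hence $g(y_n)=g(x_n)$, and $y_n\in X$ for large $n$. We show that

$$H(x_n)\subseteq H(y_n)\quad\text{for large }n.\tag{12}$$

The active inequalities are the same at $x_n$ and at $y_n$. If $k=1$, the only inequality is active, because $K$ has a boundary point. So (12) holds in that case.

Let $K$ be bounded. There is $\eta>0$ such that each inactive $h_j(y,\cdot)$ is negative on $K+B_\eta$ for all $y$ near $x^*$. Choose $R$ with $K+B_\eta\subseteq B_R$ and $\mu(B_R)>1-p/2$. The bounded sequence $x_n$ has all its cluster points in $\Psi(\mu)$. Closedness of the graph thus gives $H(x_n)\cap B_{R+1}\subseteq K+B_\eta$ for large $n$. Also $\mu(H(x_n))>p/2$, so $H(x_n)$ meets $B_R$. By convexity $H(x_n)\subseteq K+B_\eta$, and (12) follows.

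We conclude that $y_n\in\Psi(\nu_n)$, so $\operatorname{dist}(x^*,\Psi(\nu_n))\to0$. The points $x^*$ considered are dense in $\Psi(\mu)$, which proves the theorem. ∎

## 4 Examples and Lower Bounds

Let $s\ge2$ and write $z=(z',z_s)$. We use two unbounded convex sets $K$, each with a distinguished defining polynomial $q$:

$$K=\{z\mid\|z'\|^2\le z_s+b\},\qquad q(z)=\|z'\|^2-z_s-b;\tag{13}$$

$$K=\{z\mid z_i^2\le z_{i+1},\ i=1,\dots,s-1\},\qquad q(z)=z_1^2-z_2.\tag{14}$$

The chain of squares in (14) is a device attributed to Khachiyan (see [11]). Let $\mu$ satisfy (2) and $\mu(K)=p$. Put $X=\mathbb R^2$ and

$$G(t)=\{z\in K\mid q(z+te_1)\le1\},\qquad H(x)=G(x_2-1)-x_1e_s.\tag{15}$$

Thus $H$ is given by jointly convex quadratic inequalities: two in case (13), and $s$ in case (14).

We have $G(0)=K$. Since $q(z+te_1)=q(z)+2tz_1+t^2$, the set $K\setminus G(t)$ has interior points for every $t\ne0$, and

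$$K\setminus G(t)\subseteq\{z\in K\mid z_1>(1-t^2)/(2t)\}\qquad(t>0).\tag{16}$$

So the added inequality is redundant at $t=0$, and for small $t\neq0$ it cuts off only a remote part of $K$.

Let $\ell(t)=\mu(K\setminus G(t))$ be the mass lost. Let

$$W(t)=\min\{w\mid\mu(G(t)-we_s)\ge p\}$$

be the shift that compensates for this loss, with $\min\emptyset=\infty$. The function $w\mapsto\mu(G(t)-we_s)$ is nondecreasing, is Lipschitz uniformly in $t$ by Lemma 2.1(2), and is less than $p$ for $w<0$. Hence $W(0)=0$, and $W(t)\ge c\,\ell(t)>0$ for $t\ne0$.

As $t\to0$, dominated convergence gives $\ell(t)\to0$ and $\mu(G(t)-e_s)\to\mu(K-e_s)>p$. Applying (4) to $G(t)$ and $G(t)-e_s$, we obtain the upper bound in

$$c\,\ell(t)\le W(t)\le C\ell(t)\qquad(|t|\text{ small}).\tag{17}$$

Let $\mu_\varepsilon$ be the law of $\xi-\varepsilon e_s$, where $\xi\sim\mu$. Then

$$\Phi(\mu_\varepsilon)=\{x\mid x_1\ge\varepsilon+W(x_2-1)\},\tag{18}$$

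and $(1,1)$ is a Slater point for $\mu$.

The objective below contains the function $\|x\|-x_2$, familiar from textbook examples of duality gaps. It rewards an increase of $x_2$ at a rate of order $x_1^2$.

**Lemma 4.1** *Let $g(x)=\|x\|+x_1-x_2$, and let $H$ be given by (15). Then (1)–(3) hold and $\Psi(\mu)=\{(0,1)\}$. For small $\varepsilon>0$, the set $\Psi(\mu_\varepsilon)$ consists of one point $x(\varepsilon)=(\varepsilon+W(t_\varepsilon),1+t_\varepsilon)$, where $0\le t_\varepsilon\to0$ and*

$$W(t_\varepsilon)\le\varepsilon^2/2,\qquad t_\varepsilon\ge t-20\,W(t)/\varepsilon^2\quad\text{for all }t\in[0,1].\tag{19}$$

**Proof.** We have $g(x)\ge x_1$ and $g(0,1)=0$. So (18) gives $\Psi(\mu)=\{(0,1)\}$. By (7) and Theorem 2.4, $\Psi(\mu_\varepsilon)$ is nonempty for small $\varepsilon$ and converges to this point.

If there were two solutions, $g$ would be constant on the segment between them, so they would lie on one ray from the origin. This is impossible, since $g$ is positively homogeneous and $\varphi(\mu_\varepsilon)\ge\varepsilon>0$.

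On $\{x_1>0\}$ the function $g$ increases strictly in $x_1$ and decreases strictly in $x_2$. Hence the solution has the stated form, and comparison with $(\varepsilon,1)$ gives $t_\varepsilon\ge0$. The same comparison gives

$$\varepsilon+W(t_\varepsilon)\le g(x(\varepsilon))\le g(\varepsilon,1)\le\varepsilon+\varepsilon^2/2.$$

For $x_1=\varepsilon\le1$ and $1\le x_2\le2$,

$$\partial_2g(x)=-\frac{\varepsilon^2}{\|x\|(\|x\|+x_2)}\le-\frac{\varepsilon^2}{10}.$$

Moreover, $g$ is $2$-Lipschitz in $x_1$. If $t_\varepsilon<t\le1$ and $W(t)<\infty$, it follows that

$$g(\varepsilon,1+t)+\frac{(t-t_\varepsilon)\varepsilon^2}{10}\le g(\varepsilon,1+t_\varepsilon)\le g(x(\varepsilon))\le g(\varepsilon+W(t),1+t)\le g(\varepsilon,1+t)+2W(t).$$

This proves the second inequality in (19), which is trivial for the remaining $t$. ∎

**Theorem 4.2** *Let $s\ge2$ and $p\in(0,1)$, and let $K$ be given by (14). Choose $a$ such that $\mu=\mathcal N(a,I_s)$ satisfies $\mu(K)=p$. The program of Lemma 4.1 is semialgebraic of degree two, has the unique solution $x(0)=(0,1)$, and has the following properties.*

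1. *As $\varepsilon\downarrow0$,*
$$\|x(\varepsilon)-x(0)\|\sim\tfrac12\,(4\log1/\varepsilon)^{-2^{-s}}.$$
2. *For all large $n$ and every estimator $\hat x_n$ based on $n$ independent observations, there is $\varepsilon\in\{0,n^{-1/2}\}$ such that*
$$\mu_\varepsilon^{\otimes n}\Big(\|\hat x_n-x(\varepsilon)\|\ge\tfrac15(\log n)^{-2^{-s}}\Big)\ge\tfrac14.$$
3. *If $\hat\mu_n$ are the empirical measures of an independent sample from $\mu$, then almost surely*
$$\liminf_{n\to\infty}\ (2\log n)^{2^{-s}}\inf_{x\in\Psi(\hat\mu_n)}\|x-x(0)\|\ge\tfrac12.$$

**Proof.** A suitable $a$ exists by continuity, since both $K$ and its complement contain arbitrarily large balls. The epigraph of $g$ is given by one linear and one quadratic inequality, so the degree is two. Put $N=2^{s-1}$.

*ad 1.* On $K$ we have $z_s\ge z_1^N$. By (16), for $0<t<1$,

$$K\setminus G(t)\subseteq\Big\{z\ \Big|\ z_s>\Big(\frac{1-t^2}{2t}\Big)^N\Big\}.\tag{20}$$

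In the other direction, $K\setminus G(t)$ contains the set

$$\Big\{z\ \Big|\ \tfrac1{2t}+1\le z_1\le\tfrac1{2t}+2,\quad0\le z_{i+1}-z_i^2\le t\ \ (i<s)\Big\},$$

because $q(z+te_1)\ge1+t$ there. This set has volume $t^{s-1}$, and $\|z-a\|\sim(2t)^{-N}$ uniformly on it as $t\downarrow0$. The two inclusions, the form of the normal density and (17) give

$$\log\frac1{W(t)}\sim\log\frac1{\ell(t)}\sim\tfrac12(2t)^{-2^s}\qquad(t\downarrow0).\tag{21}$$

Fix $\eta>0$ and take $t=\frac12((4+4\eta)\log1/\varepsilon)^{-2^{-s}}$. Then $W(t)=\varepsilon^{2+2\eta+o(1)}$, and (19) yields $t_\varepsilon\ge t-20\varepsilon^\eta$ for small $\varepsilon$. On the other hand, $W(t_\varepsilon)\le\varepsilon^2$ and (21) give

$$t_\varepsilon\le(\tfrac12+o(1))(4\log1/\varepsilon)^{-2^{-s}}.$$

Since $\eta$ is arbitrary and the first coordinate of $x(\varepsilon)$ is $O(\varepsilon)$, statement 1. follows.

*ad 2.* We use Le Cam's two-point argument (see [15]). For $\varepsilon=n^{-1/2}$, the measures $\mu^{\otimes n}$ and $\mu_\varepsilon^{\otimes n}$ are normal with identity covariance and means at distance one. Their total variation distance is at most $(2\pi)^{-1/2}<1/2$.

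By 1. and the inequality $2^{-1/4}/4>1/5$, the balls of radius $\frac15(\log n)^{-2^{-s}}$ about $x(0)$ and $x(\varepsilon)$ are disjoint for large $n$. The two probabilities that $\hat x_n$ lies in the correct ball therefore sum to at most $3/2$. One of them is at most $3/4$.

*ad 3.* Almost surely, no observation lies on the boundary of $K$, the point $(1,1)$ is eventually feasible for $\hat\mu_n$, and the last coordinates of the first $n$ observations are at most $(1+o(1))\sqrt{2\log n}$. Let $n$ be large and $x\in\Psi(\hat\mu_n)$. Then $x_1\le g(x)\le g(1,1)=\sqrt2$.

We first show that $x_1\ne0$. If $x_1=0$, then $g(x)\ge0$, and all observations in $H(x)$ are interior to $K$. For small $w>0$ the point $(-w,1)$ would then be feasible with negative cost, a contradiction.

Fix $\eta\in(0,1)$ and put $\tau_n=\frac{1-\eta}2(2\log n)^{-2^{-s}}$. By (20), for large $n$ no observation lies in $(K\setminus G(\tau_n))-we_s$ for any $w\le\sqrt2$. Hence $(x_1,1+\tau_n)$ is feasible. As $x_1\ne0$, the function $g(x_1,\cdot)$ is strictly decreasing, and so $x_2\ge1+\tau_n$. Letting $\eta\downarrow0$ proves 3. ∎

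Let $\theta_s$ be the supremum of the exponents $\vartheta$ such that $D(\nu)=O((\log1/\alpha(\nu))^{-\vartheta})$ for all programs of degree two satisfying (1)–(3), with $m=2$ and a normal measure on $\mathbb R^s$. Corollary 3.2, Theorem 4.2 and (7) give

$$2^{-4c_0s-1}\le\theta_s\le2^{-s}\qquad(s\ge2).$$

Thus the logarithmic form of the estimate and the exponential dependence on $s$ are both optimal. We have not determined $\theta_s$ exactly.

The same construction shows that the tail condition in Corollary 3.2 cannot be weakened.

**Theorem 4.3** *Let $s\ge2$ and $p\in(0,1)$, and let $\mu$ satisfy (2). For programs with this measure and level that satisfy (1) and (3), the following are equivalent.*

1. *$f(z)\ge c(1+\|z\|)^{-N}$ for some $c,N>0$ and all $z$.*
2. *Every semialgebraic program is upper Hölder stable.*
3. *Every program with $X=\mathbb R^2$, linear $g$, and $H$ given by two convex quadratic inequalities is upper Hölder stable.*
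4. *For every semialgebraic program there is $\vartheta>0$ with $D(\mu(\cdot+v))=O(\|v\|^\vartheta)$ as $v\to0$.*

**Proof.** Corollary 3.2 shows that 1. implies 2. Clearly 2. implies 3., and it implies 4. by (7). Suppose that 1. fails. We disprove 3. and 4.

There are radii $R_j\to\infty$ with

$$\lambda_j:=\min_{B_{R_j}}f\le R_j^{-j}.$$

A strictly convex function has no local maximum. Hence this minimum is attained at a point $R_jn_j$ with $\|n_j\|=1$, and that point lies on the boundary of the convex set $\{f\ge\lambda_j\}\supseteq B_{R_j}$. A supporting hyperplane there must be tangent to the ball. Therefore

$$f(z)<\lambda_j\quad\text{whenever }\langle z,n_j\rangle>R_j.\tag{22}$$

Pass to a subsequence and rotate the coordinates so that $n_j\to e_s$. The rotation is harmless, since all perturbations below are estimated in total variation. By Lemma 2.1(1), $f^{1-\sigma}$ is integrable for some $\sigma\in(0,1)$, and so

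$$\mu(f<\lambda_j)\le C\lambda_j^\sigma.\tag{23}$$

Take $K$ from (13), with $b$ chosen so that $\mu(K)=p$, and take $H$ from (15). Put

$$t_j=\tfrac14R_j^{-1/2}\ge\tfrac14\lambda_j^{1/(2j)},\qquad Z_j=(K\setminus G(t_j))+[-1,1]e_s.$$

For large $j$, (16) shows that all $z\in Z_j$ satisfy $z_s\ge3R_j$ and $\|z'\|\le2\sqrt{z_s}$. Hence $\langle z,n_j\rangle>R_j$, and (22) gives

$$Z_j\subseteq\{f<\lambda_j\}.\tag{24}$$

*Failure of 3.* Let $g(x)=x_1$. By (18), $\Psi(\mu)=\{(0,1)\}$. Let $\nu_j$ be $\mu$ conditioned on $\{f\ge\lambda_j\}$, so that $\alpha(\nu_j)\le C\lambda_j^\sigma$ by (23). For large $j$, Theorem 2.4 provides $x\in\Psi(\nu_j)$ with $|x_1|\le1$. By (24),

$$\nu_j(G(t_j)-x_1e_s)=\nu_j(K-x_1e_s)\ge\nu_j(H(x))\ge p.$$

Thus $(x_1,1+t_j)$ is also optimal for $\nu_j$. We get $D(\nu_j)\ge\frac14\lambda_j^{1/(2j)}$, which excludes every Hölder rate.

*Failure of 4.* Take the objective of Lemma 4.1 and $\varepsilon_j=\lambda_j^{\sigma/3}$. By (17), (23) and (24), $W(t_j)\le C\varepsilon_j^3$. Since $\varepsilon_j/t_j\to0$, inequality (19) gives

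$$D(\mu_{\varepsilon_j})\ge t_j-C\varepsilon_j\ge\tfrac12t_j\ge\tfrac18\,\varepsilon_j^{3/(2\sigma j)}$$

for large $j$. Again no Hölder rate is possible. ∎

The last example shows that the two alternatives in Theorem 3.3 cannot both be dropped, whatever the tail of $\mu$.

**Example 4.4** Let $s\ge2$ and $p\in(0,1)$, and let $\mu$ satisfy (2). Take $K$ from (13) with $\mu(K)=p$. For $v=e_1-Me_s$ put

$$g(x)=x_1,\qquad X=\mathbb R\times[1,2],\qquad H(x)=(K+x_1v)\cap(K-x_2e_s).$$

All data are linear or convex quadratic, hence weakly analytic. We show that, for large $M$, assumptions (1)–(3) hold but $\Psi$ is not lower semicontinuous at $\mu$, even along translates of $\mu$.

Let $\zeta$ be a subgradient at $0$ of the finite convex function $y\mapsto\mu(K+y)^r$. Since $\mu(K-e_s)>p$, we have $\zeta_s>0$. For large $M$ it follows that $\langle\zeta,v\rangle<0$, and hence $\mu(K+x_1v)<p$ for all $x_1<0$. Also $\mu(H(1,2))\to\mu(K-2e_s)>p$ as $M\to\infty$, so $(1,2)$ is a Slater point for large $M$. Fix such an $M$. As $H(0,x_2)=K$ for $x_2\in[1,2]$,

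$$\Psi(\mu)=\{0\}\times[1,2].$$

Let $\varepsilon>0$ be small and $x\in\Psi(\mu_\varepsilon)$. Since $\mu_\varepsilon(K)<p$, we have $x_1\ne0$. Suppose that $x_2<2$. The two inequalities defining $H(x)$ are

$$q(z)-2x_1z_1+x_1^2-Mx_1\le0,\qquad q(z)\le x_2.$$

The points with $x_2<q(z)<2$ and $x_1z_1$ sufficiently large form a nonempty open subset of $H(x_1,2)\setminus H(x)$. Hence $\mu_\varepsilon(H(x_1,2))>p$. This probability is continuous in $x_1$ by Lemma 2.1(3), so $x_1$ could be lowered, a contradiction. Therefore $\Psi(\mu_\varepsilon)\subseteq\mathbb R\times\{2\}$, and the solution $(0,1)$ stays at distance at least one from $\Psi(\mu_\varepsilon)$.

In contrast to [7, Ex. 4.5], this failure is not caused by a flat distribution function $F_\mu$. Proposition 2.3, applied to cells with $\delta=0$, shows that $F_\mu$ is constant on no segment. So $F_\mu^{2r}$ is strictly convex on all of $\mathbb R^s$, and $\mu$ is also $2r$-concave. The example therefore meets the convexity, analyticity, boundedness and Slater requirements of [7, Th. 3.6], and lacks only the separated structure $(P')$.
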